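# How many context variables must an independence test fix?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a system with several context indicators, the causal graph can be acyclic in every context while the union of these graphs has cycles. Each indicator that an independence test conditions on splits the data further, so tests should involve few of them. We determine how few are possible. Suppose that union cycles have length at most $L$ and that every variable has at most $g$ indicator parents. If the skeleton of a context is learned from data that are pooled or masked to agree with that context, then $\Theta(g^2L^2)$ indicators per test are necessary and sufficient under strong context-acyclicity. If endogenous indicators may lie on union cycles, $2^{\Omega(\sqrt L)}$ are necessary. If tests may also use data from other contexts, the answer drops to $\Theta(gL)$ in both cases. Under adjacency faithfulness, the lower bounds hold for every constraint-based algorithm. For algorithms that delete an edge only after separating its endpoints, they hold for almost all parameters of explicit binary models.

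## 1 Introduction

Causal discovery (CD) is often applied to systems whose mechanisms switch. In a network of reservoirs, the state of each sluice decides whether one water level drives another, and in which direction. The sluices are in turn operated in response to water levels. Such a system has many context indicators, and they are endogenous.

Günther, Popescu, Rabel, Ninad, Gerhardus and Runge [1] learn the skeleton of a context by running each test either on the pooled data or on the data of that context. They prove their method correct for one indicator, assuming strong context-acyclicity and union cycles of length at most two. They argue informally that, with many indicators, only those near the tested pair have to be fixed [1, App. D.9]. For longer cycles they fall back on a procedure that fixes all indicators.

We ask how far the first approach can be pushed. We measure a test by its **context order**, the number of indicators it conditions on. With independent fair binary indicators, fixing $m$ of them retains a fraction $2^{-m}$ of the sample. The optimal context order is as follows.

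| | Masks agree with the target context | Arbitrary masks |
|---|---|---|
| Strong context-acyclicity | $\Theta(g^2L^2)$ | $\Theta(gL)$ |
| Weak context-acyclicity | at least $2^{\Omega(\sqrt L)}$ | $\Theta(gL)$ |

Our contributions are the following. (1) We extend the Markov property of [1] to any number of indicators and any cycle length. The context order depends only on $g$ and $L$, and its quadratic growth is optimal. (2) We show that no polynomial bound survives once indicators may lie on union cycles. (3) We show that an edge can be much cheaper to remove from a context by testing in a different context, and we give a rule that is optimal up to a factor of about two. (4) We turn these bounds on separating tests into bounds for all algorithms.

## 2 Related work

Joint causal inference [4] treats indicators as nodes and learns a union graph. Labeled DAGs [5] describe context-specific independence over an acyclic union graph. Rabel et al. [2] extend the Markov property of [1] to models whose descriptive and physical graphs differ, again for one indicator. Rabel and Runge [3] treat many hidden indicators and emphasize locality, focusing on acyclic models. Networks that are cyclic overall but acyclic in each context appear in the work of Milch et al. [6]. The solvability and local Markov arguments that we need are elementary and in the spirit of theirs.

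Leaving an indicator unmasked produces a mixture of DAGs [7, 8]. Varıcı et al. [9] show that mixtures can contain pairs that are never adjacent and yet inseparable. Our examples build on this phenomenon. Our question is how much of the mixture label must be revealed to remove it. Known lower bounds for constraint-based CD, such as [10, 11], count tests for a single DAG. We know of no earlier bound on the context order in terms of cycle length.

Two tools come from query complexity. Our quadratic upper bound uses the classical argument that bounds decision-tree depth by a product of certificate sizes [12]. Whether this argument is tight in the form we need is Puzzle II of Balodis et al. [13], which arose from the Alon–Saks–Seymour problem. They solved it up to logarithmic factors, and Pabbaraju [14] removed these factors. Lemma B.3 is a two-sided form of Pabbaraju's construction and is not our contribution. The reductions between the two subjects, the superpolynomial example and the indistinguishable models are new to our knowledge.

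## 3 Formal description

**Preliminaries** Let $V$ be a finite set of variables. Some are **indicators**, with finitely many values, and the others are **system variables**. A **context** $r$ assigns a value to every indicator.

Each $v\in V$ has a set $\Gamma(v)$ of indicator parents. In context $r$ it also has a set $\mathrm{Pa}_r(v)$ of system parents, which depends only on the restriction $r|_{\Gamma(v)}$. The structural equation of $v$ reads $\Gamma(v)$, the system parents selected by these values, and a noise $\eta_v$. The graph $G_r$ has edges from $\Gamma(v)\cup\mathrm{Pa}_r(v)$ to $v$. As in [1], edges into or out of an indicator are present in every context. The **union graph** is $U=\bigcup_r G_r$.

Paths and cycles are directed and simple. Every variable counts as its own ancestor and descendant.

In the terminology of [1], $G_r$ is the physical graph. In the models behind Theorems 1 and 2 it also equals the descriptive and counterfactual graphs, so the lower bounds do not come from support problems.

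### 3.1 Tests and their context order

A **mask** $\rho$ assigns values to a set $\operatorname{dom}\rho$ of indicators. Two masks **conflict** if they give different values to some indicator, and are **compatible** otherwise.

A **test** asks whether $X\perp Y\mid Z,\rho$, where $\{X\}$, $\{Y\}$, $Z$ and $\operatorname{dom}\rho$ are disjoint. It **separates** $X$ and $Y$ if the answer is yes. Its **order** is the number of indicators in $Z\cup\operatorname{dom}\rho$. System variables in $Z$ are not counted.

An **$r$-test** is a test with $\rho\subseteq r$. These include all pooled tests, and all tests that the method of [1] runs for context $r$. We write $0$ for the all-zero context.

If a test separates, it still does so after an indicator is moved from $Z$ into the mask, with any value. In lower bounds we may therefore assume that $Z$ contains only system variables.

**Example 3.1.** Let $R_1$ be a parent of $X$ and $W$, and let $R_2$ be a parent of $W$ and $Y$. Let $X\to W$ if $R_1=0$ and $X\leftarrow W$ otherwise. Let $W\leftarrow Y$ if $R_2=0$ and $W\to Y$ otherwise. A $0$-test for $X$ and $Y$ must avoid the collider $W$. It must then fix $R_2$ to exclude $X\to W\to Y$, and $R_1$ to exclude the reverse path. Neither endpoint is adjacent to both indicators.

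### 3.2 Assumptions

Throughout, the noises are independent (**causal sufficiency**), every context has positive probability, and every $G_r$ is acyclic (**weak context-acyclicity**).

The equations then have a unique solution. To compute it, choose any context $r$ that agrees with the indicators computed so far. Among the remaining variables, a source of $G_r$ has all its inputs determined and can be computed next.

For $g\ge1$ and $L\ge2$, let $\mathcal W(g,L)$ be the class of such models in which $|\Gamma(v)|\le g$ for all $v$ and all cycles of $U$ have length at most $L$. Its subclass $\mathcal S(g,L)$ also satisfies **strong context-acyclicity**: no ancestor in $U$ of an indicator lies on a cycle of $U$.

A model is **adjacency-faithful** (cf. [15]) if, for every $r$, no $r$-test separates a pair that is adjacent in $G_r$. This is the conclusion of [1, Lemma 4.2], and the only consequence of faithfulness used in the proof of [1, Thm. 1].

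## 4 Causal discovery with many context variables

### 4.1 Method

Both algorithms start from the complete undirected graph and receive the target context $r$.

**Algorithm A (own context).** Delete an edge if some $r$-test of order at most $g^2L^2$ separates its endpoints.

**Algorithm B (all contexts).**

1. Delete an edge at an indicator if some test of order at most $gL$ separates its endpoints.
2. For system variables $X,Y$, let $N$ be the set of indicators still adjacent to $X$ or $Y$. Delete $X-Y$ if some test of order at most $gL$, with a mask compatible with $r|_N$, separates them.

The idea behind Algorithm B is that acyclicity can exclude paths for us. To rule out all paths from $Y$ to $X$, it suffices to switch on one path from $X$ to $Y$. This may be possible only in a context other than $r$.

### 4.2 Theoretical results

**Markov properties** The next two lemmas show that the algorithms delete every edge they should. They are proved in App. A.

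**Lemma 4.1.** *In a model from $\mathcal S(g,L)$, any two variables that are not adjacent in $G_r$ are separated by an $r$-test of order at most $g^2L^2$.*

**Lemma 4.2.** *In a model from $\mathcal W(g,L)$, let $X,Y$ be non-adjacent in $G_r$, and let $N$ be the set of indicators adjacent to $X$ or $Y$. Then $X$ and $Y$ are separated by a test of order at most $gL$ whose mask is compatible with $r|_N$.*

In both lemmas $Z$ is the set of system parents of one endpoint. Polynomially many tests therefore suffice when $g$, $L$, the in-degrees and the number of values per indicator are bounded.

**Inseparability** From now on let $L\ge4$ and
$$w=g\,(\lfloor L/2\rfloor-1).$$

**Theorem 1.** *In each case below there are graphs $(G_r)_r$ on binary variables, with system variables $X,Y$ that are adjacent in no context, such that the claim holds for Lebesgue-almost all conditional probability tables.*

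*(a) For $w\ge6$: the model is in $\mathcal S(g,L)$, and every $0$-test separating $X,Y$ has order greater than $\frac12\lfloor w/6\rfloor^2$.*

*(b) For $L\ge25$: the model is in $\mathcal W(1,L)$, and every $0$-test separating $X,Y$ has order greater than $2^{\sqrt{2L}-7}$.*

*(c) The model is in $\mathcal S(g,L)$, and every test separating $X,Y$ has order at least $w$.*

The proof is in App. B. In (a) and (c), many switchable paths join $X$ and $Y$ in both directions. A separating mask must close all paths of one direction, whichever system variables are conditioned on.

In (b), a single indicator decides the direction, but fixing it causes selection bias. The bias can be removed by fixing further indicators, which cause selection bias in turn. The process ends only when all leaves of a binary tree are fixed.

**Optimality among all algorithms** Consider algorithms that receive $r$ and an oracle for tests of order at most $m$. They must return the skeleton of $G_r$ for every adjacency-faithful model in a class $\mathcal C$. Neither their running time nor their number of queries is restricted. Let $m_{\rm any}(\mathcal C)$ be the least $m$ for which such an algorithm exists. Define $m_{\rm own}(\mathcal C)$ in the same way, with the oracle restricted to $r$-tests.

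**Theorem 2.** *In the parameter ranges of Theorem 1:*

*(a)* $\ \frac12\lfloor w/6\rfloor^2<m_{\rm own}(\mathcal S(g,L))\le g^2L^2$.

*(b)* $\ m_{\rm own}(\mathcal W(g,L))>2^{\sqrt{2L}-7}$.

*(c)* $\ w\le m_{\rm any}(\mathcal S(g,L))\le m_{\rm any}(\mathcal W(g,L))\le gL$.

The proof is in App. C. It enlarges each model of Theorem 1 so that its distribution also has an explanation with an acyclic union graph and an edge $X\to Y$. Only a test that separates $X$ and $Y$ can tell the two explanations apart.

## 5 Discussion and conclusion

The restriction to short cycles in [1] can be lifted at a quadratic cost in context order, and no smaller cost is possible with pooled and own-context tests. For such tests, strong context-acyclicity cannot be weakened to weak context-acyclicity at any polynomial cost. Data from other contexts reduce both costs to linear. Causal sufficiency is needed for any bound in Lemma 4.1 (Remark B.5).

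**Limitations** The results concern an independence oracle and are not minimax sample bounds. The hard models have many variables, exponentially many in $gL$ in cases (a) and (c). The models behind Theorem 2 are adjacency-faithful but not fully faithful. Under full faithfulness an edge can also be excluded indirectly, for instance by using an indicator as an instrument, and we claim no lower bound for such rules. Theorem 1 still applies to every algorithm that deletes an edge only after separating its endpoints.

**Future work** We have no upper bound matching Theorem 2(b). It would also be useful to know whether the quadratic bound remains tight when both in-degrees and out-degrees are bounded.

## References

[1] W. Günther, O.-I. Popescu, M. Rabel, U. Ninad, A. Gerhardus, J. Runge. Causal discovery with endogenous context variables. arXiv:2412.04981, 2024.

[2] M. Rabel, W. Günther, J. Runge, A. Gerhardus. Causal modeling in multi-context systems: distinguishing multiple context-specific causal graphs which account for observational support. arXiv:2410.20405, 2024.

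[3] M. Rabel, J. Runge. Context-specific causal graph discovery with unobserved contexts: non-stationarity, regimes and spatio-temporal patterns. arXiv:2511.21537, 2025.

[4] J. Mooij, S. Magliacane, T. Claassen. Joint causal inference from multiple contexts. *JMLR*, 2020.

[5] J. Pensar, H. Nyman, T. Koski, J. Corander. Labeled directed acyclic graphs. *Data Mining and Knowledge Discovery*, 2015.

[6] B. Milch, B. Marthi, D. Sontag, S. Russell, D. Ong, A. Kolobov. Approximate inference for infinite contingent Bayesian networks. *AISTATS*, 2005.

[7] P. Spirtes. Directed cyclic graphical representations of feedback models. *UAI*, 1995.

[8] B. Saeed, S. Panigrahi, C. Uhler. Causal structure discovery from distributions arising from mixtures of DAGs. *ICML*, 2020.

[9] B. Varıcı, D. Katz, D. Wei, P. Sattigeri, A. Tajer. Separability analysis for causal discovery in mixture of DAGs. *TMLR*, 2024.

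[10] J. Zhang, K. Shiragur, C. Uhler. Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759, 2024.

[11] M. Franquesa Monés, J. Zhang, C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

[12] M. Blum, R. Impagliazzo. Generic oracles and oracle classes. *FOCS*, 1987.

[13] K. Balodis, S. Ben-David, M. Göös, S. Jain, R. Kothari. Unambiguous DNFs and Alon–Saks–Seymour. *FOCS*, 2021.

[14] C. Pabbaraju. Optimal unambiguous DNFs and Alon–Saks–Seymour. arXiv:2608.02533, 2026.

[15] J. Ramsey, P. Spirtes, J. Zhang. Adjacency-faithfulness and conservative causal inference. *UAI*, 2006.

[16] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

## A Proofs of the Markov properties

### A.1 Two auxiliary lemmas

If $\Gamma(Y)\subseteq\operatorname{dom}\rho$, all contexts extending $\rho$ give $Y$ the same system parents. We denote them by $\mathrm{Pa}_\rho(Y)$.

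**Lemma A.1.** *Let $\Gamma(Y)\subseteq\operatorname{dom}\rho$ and $X\notin\operatorname{dom}\rho\cup\mathrm{Pa}_\rho(Y)$. Suppose that, for every context $s\supseteq\rho$, no element of $\{X\}\cup\operatorname{dom}\rho$ is a descendant of $Y$ in $G_s$. Then $X\perp Y\mid\mathrm{Pa}_\rho(Y),\rho$.*

*Proof.* Take noise values whose solution has a context $s\supseteq\rho$, and change $\eta_Y$. By induction along a topological order of $G_s$, every non-descendant of $Y$ in $G_s$ keeps its value: its indicator parents keep theirs, so it reads the same inputs.

Hence the event $\rho$ depends only on the other noises. On this event, so do $X$ and $\mathrm{Pa}_\rho(Y)$. Given $\rho$, the noise $\eta_Y$ is thus independent of $(X,\mathrm{Pa}_\rho(Y))$, and $Y$ is a function of $\mathrm{Pa}_\rho(Y)$ and $\eta_Y$. ∎

Below, the first or last $L-1$ edges of a shorter path are understood to be all its edges.

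**Lemma A.2.** *Let $P$ be a path from $X$ to $Y$ and $Q$ a path from $Y$ to $X$ in $U$. The last $L-1$ edges of $P$ and the first $L-1$ edges of $Q$ together contain a cycle.*

*Proof.* Let $v$ be the first vertex of $Q$ after $Y$ that lies on $P$. Following $Q$ from $Y$ to $v$ and then $P$ from $v$ to $Y$ gives a cycle. It has at most $L$ edges, and each of its two parts has at least one. ∎

The **final mask** of a path in $G_s$ is the restriction of $s$ to the indicator parents of the heads of its last $L-1$ edges. The **initial mask** is defined with the first $L-1$ edges. These masks have size at most $k=g(L-1)$. Every context extending such a mask contains the corresponding edges.

### A.2 Proof of Lemma 4.1

Let $X,Y$ be non-adjacent in $G_r$. If one of them, say $X$, is not a descendant of the other in $U$, apply Lemma A.1 with $\rho=r|_{\Gamma(Y)}$.

Otherwise $X$ and $Y$ lie in one strongly connected component $\Sigma$ of $U$. By strong context-acyclicity, $\Sigma$ contains no indicator. Hence no indicator parent of a variable in $\Sigma$ is a descendant of $\Sigma$.

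Let $\mathcal A$ consist of the final masks of all paths from $X$ to $Y$, in all contexts. Let $\mathcal B$ consist of the initial masks of all paths from $Y$ to $X$. By Lemma A.2 and acyclicity of each context, every $\alpha\in\mathcal A$ conflicts with every $\beta\in\mathcal B$.

Start with $\rho=\emptyset$. While both families have members compatible with $\rho$, pick a compatible $\alpha\in\mathcal A$ and add $r|_{\operatorname{dom}\alpha}$ to $\rho$. Any $\beta$ compatible with the old $\rho$ conflicts with $\alpha$ at an indicator that was not yet masked. So each round reduces $|\operatorname{dom}\beta\setminus\operatorname{dom}\rho|$ for every such $\beta$. After $k$ rounds, a compatible $\beta$ would be contained in $\rho$, and then no $\alpha$ would be compatible. The loop therefore ends within $k$ rounds, with $|\rho|\le k^2$.

After exchanging the names of $X$ and $Y$ if necessary, no context extending $\rho$ has a path from $Y$ to $X$. Add $r|_{\Gamma(Y)}$ to $\rho$. All masked indicators are parents of variables in $\Sigma$, so Lemma A.1 applies. The order is at most $k^2+g\le g^2L^2$. ∎

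### A.3 Proof of Lemma 4.2

Call a context *admissible* if it agrees with $r$ on $N$. In all admissible contexts $X$ and $Y$ are non-adjacent.

*Case 1: some admissible $s$ has a path between $X$ and $Y$, say from $X$ to $Y$.* Take a shortest such path in $G_s$. Let $\rho$ be its final mask, with $X$ removed from the domain if it occurs there.

By minimality, $X$ is a parent only of the second vertex of the path, which is not $Y$. If $X$ is an indicator, the first edge is always present. Hence $\Gamma(Y)\subseteq\operatorname{dom}\rho$, and every context extending $\rho$ contains the last $L-1$ edges.

In such a context the masked indicators are proper ancestors of $Y$, so they are not descendants of $Y$. By Lemma A.2, neither is $X$. Lemma A.1 gives a separating test of order at most $k$, with $\rho\subseteq s$.

*Case 2: no admissible context has such a path.* Put $\rho=r|_{\Gamma(X)\cup\Gamma(Y)}$. Let $s\supseteq\rho$, and let $s'$ be the admissible context that agrees with $s$ outside $N$. Then $s$ and $s'$ differ only on children of $X$ or $Y$.

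Let $A$ be the set of ancestors of $\{X,Y\}$ in $G_{s'}$. It contains no child of $X$ or $Y$, since this would give a cycle or a path between them. So $s$ and $s'$ agree on the indicators in $A$, and all members of $A$ have the same parents in $G_s$ as in $G_{s'}$.

Thus $G_s$ has no path from $Y$ to $X$, and hence none from $Y$ to $\Gamma(X)\cup\Gamma(Y)$. Lemma A.1 gives a separating test of order at most $2g\le gL$. ∎

## B Proof of Theorem 1

### B.1 Generic dependence

Let all variables be binary. The parameter vector $\theta$ lists the probability of $v=1$ for each variable $v$ and each value of the inputs it reads. For almost all $\theta$, the distribution is strictly positive and every mechanism depends on all its inputs. The context-specific graphs of [1] then all equal $G_r$.

**Lemma B.1.** *Let $X,Y$ be system variables, $Z$ a set of other system variables, and $\rho$ a mask. In either of the following situations, $X\not\perp Y\mid Z,\rho$ for almost all $\theta$.*

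*(i) There are paths from $X$ to $Y$ and from $Y$ to $X$ whose interiors are disjoint, nonempty and consist of system variables. Each path is present in some context extending $\rho$, and no context contains both first edges.*

*(ii) Some context $s\supseteq\rho$ contains $X\to C\leftarrow Y$ and a path from $C$ to an indicator $R$ that $\rho$ sets to $0$. All vertices of this path other than $R$ are system variables.*

*Proof.* We use the polynomial argument of [16]. A joint value is the solution exactly when it satisfies every equation, so its probability is a product of factors $\theta_i$ or $1-\theta_i$. Hence
$$\Delta(\theta)=\det\big(P(X=x,\,Y=y,\,Z=0,\,\rho)\big)_{x,y\in\{0,1\}}$$
is a polynomial. It vanishes whenever the test separates. It suffices to find one $\theta$, possibly on the boundary, with $\Delta(\theta)\ne0$. In the choices below, system variables that are not mentioned are constantly $0$.

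(i) Suppose first that $Z$ misses one of the paths, say the one from $X$ to $Y$. Make the indicators constant, at a context that extends $\rho$ and contains this path. Let $X$ be a fair bit and copy it along the path to $Y$. Then $\Delta=1/4$.

Otherwise let $A$ and $B$ be the first members of $Z$ on the paths leaving $X$ and $Y$, respectively. Let $X$, $Y$ and all indicators be independent fair bits. Each interior vertex up to and including $A$ or $B$ copies its predecessor if the edge from it is present, and is $0$ otherwise.

Then $A=X\,1_E$ and $B=Y\,1_F$, where $E$ and $F$ are events determined by the indicators. They are disjoint because of the first edges. Also $p=P(E\mid\rho)$ and $q=P(F\mid\rho)$ are positive. Therefore
$$P(X=x,\,Y=y,\,Z=0\mid\rho)=\tfrac14(1-px-qy),$$
and this matrix has determinant $-pq/16\neq0$.

(ii) Let $A$ be the first vertex of the path in $Z\cup\{R\}$. Make every indicator other than $A$ constant, at its value in $s$. Since $G_s$ is acyclic, $R$ is not a parent of any vertex on the path. So the edges named in (ii) are present with probability one. Let $X,Y$ be independent fair bits, put $C=X\oplus Y$, and copy $C$ along the path up to $A$. The event $\{Z=0,\rho\}$ is then $\{X=Y\}$, and $\Delta=1/4$. ∎

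There are finitely many tests, so one null set of parameters covers all of them.

### B.2 Parts (a) and (c)

A **gate** is a mask of size at most $g$. A **wire** from $A$ to $B$ with gates $(\gamma_1,\dots,\gamma_t)$ is a path $A\to W_1\to\dots\to W_t\to B$ through new system variables, with $\Gamma(W_i)=\operatorname{dom}\gamma_i$. The path edge into $W_i$ is present exactly when the context satisfies $\gamma_i$. The last edge is always present.

**Lemma B.2.** *Let $\mathcal A,\mathcal B$ be nonempty families of masks of size at most $w$ on binary indicators, such that every $\alpha\in\mathcal A$ conflicts with every $\beta\in\mathcal B$. There are graphs $(G_r)_r$, with $X,Y$ never adjacent, such that for almost all $\theta$ the model is in $\mathcal S(g,L)$ and has the following property. If $\rho$ is compatible with a member of each family, then $X\not\perp Y\mid Z,\rho$ for all sets $Z$ of system variables.*

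*Proof.* Give the indicators no parents. For each $\alpha\in\mathcal A$ and each $R\in\operatorname{dom}\alpha$, add a wire from $X$ to $Y$. Its gates partition $\alpha$ into at most $\lfloor L/2\rfloor-1$ parts, with $R$ in the first. For $\mathcal B$, add wires from $Y$ to $X$ in the same way.

A cycle of $U$ consists of one wire in each direction. It has length at most $L$, and no context contains it because the two masks conflict.

If $\rho$ is compatible with $\alpha$ and $\beta$, choose an indicator $R$ at which they conflict. Lemma B.1(i) applies to the wires of $(\alpha,R)$ and $(\beta,R)$. ∎

*Proof of Theorem 1(c).* Take $w$ indicators. Let $\mathcal A$ be the contexts of even parity and $\mathcal B$ those of odd parity. A mask of size less than $w$ is compatible with members of both. ∎

**Lemma B.3** (after Pabbaraju [14]). *For every $n\ge1$ there are families $\mathcal A,\mathcal B$ of masks of size at most $6n$ on $2n^2$ binary indicators such that:*

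- *every $\alpha\in\mathcal A$ conflicts with every $\beta\in\mathcal B$;*
- *every all-zero mask of size at most $n^2/2$ is compatible with a member of each family.*

*Proof.* Let $\pi_1,\dots,\pi_n$ be independent uniform permutations of $[n]$. For $S\subseteq[n]$ of size $\lceil n/2\rceil$, let $\varphi_j(S)$ be the least $t$ with $\pi_j(t)\in S$. Since $P(\varphi_j(S)>t)\le2^{-t}$, we have $E[(3/2)^{\varphi_j(S)}]\le3$. Markov's inequality gives
$$P\Big(\sum_j\varphi_j(S)>5n\Big)\le3^n(2/3)^{5n}<2^{-n}.$$
So we can fix permutations with $\sum_j\varphi_j(S)\le5n$ for all $S$.

Name the indicators $a_{i,s}$ and $b_{j,s}$, with $i,j,s\in[n]$. For sets $S,T$ of size $\lceil n/2\rceil$, define masks as follows.

- $\alpha_{i,S}$ sets $a_{i,s}=1$ for $s\in S$, and $b_{j,\pi_i(t)}=0$ for all $j$ and all $t\le\varphi_j(S)$.
- $\beta_{j,T}$ sets $b_{j,s}=1$ for $s\in T$, and $a_{i,\pi_j(t)}=0$ for all $i$ and all $t\le\varphi_i(T)$.

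They have size at most $6n$. If $\varphi_j(S)\le\varphi_i(T)$, then $\alpha_{i,S}$ and $\beta_{j,T}$ conflict at $a_{i,\pi_j(\varphi_j(S))}$. Otherwise they conflict at $b_{j,\pi_i(\varphi_i(T))}$.

An all-zero mask of size at most $n^2/2$ leaves $\lceil n/2\rceil$ entries of some row $a_{i,\cdot}$ unmasked. It is therefore compatible with some $\alpha_{i,S}$, and likewise with some $\beta_{j,T}$. ∎

*Proof of Theorem 1(a).* Apply Lemma B.2 to these families, with $n=\lfloor w/6\rfloor$. ∎

**Remark B.4.** Large parent sets are not the cause of this bound. For $g=1$, collect the at most $6n^22^n$ wires of each direction through a binary tree of edges that are always present. Every variable then has at most two parents, cycles have length $O(n)$, and Lemma B.1(i) still applies.

### B.3 Part (b)

Put $h=\lfloor\sqrt{2L}\rfloor-6\ge1$. Take a complete binary tree of height $h$ with root $o$, and give every tree node $u$ an indicator $R_u$.

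Let $v_0,\dots,v_{j-1},u$ be an upward path that starts at a leaf. We call the list of gates
$$(R_{v_{j-1}}=1,\ \dots,\ R_{v_0}=1)$$
a **chain below $u$**. The only chain below a leaf is empty.

The model has edges $X\to C\leftarrow Y$, and an edge $B_u\to R_u$ from a new system variable $B_u$ for every internal node $u$. These edges are always present. It also has the following wires.

- For each chain $\gamma$ below $o$, there is a wire from $X$ to $Y$ with gates $(R_o=0,\gamma)$, and one from $Y$ to $X$ with gates $(R_o=1,\gamma)$.
- For each internal $u$, each ordering $(c,c')$ of its children and each chain $\gamma$ below $c$, there is a wire from $C$ to $B_u$ with gates $(R_{c'}=0,\ R_c=0,\ \gamma)$.

Every variable has at most one indicator parent.

**Cycle length** The graph $U-\{X,Y\}$ is acyclic. To order it, list $C$ and the leaf indicators first. Then list the wires into $B_u$, followed by $B_u$ and $R_u$, by increasing height of $u$. List the wires between $X$ and $Y$ last.

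A cycle of $U$ meets at most one wire into $X$ and one into $Y$, each with $h+1$ interior vertices. It can enter the remaining variables only through $C$, and then moves through increasing heights. At height $j$ it uses at most $j+1$ wire vertices, one $B_u$ and one $R_u$. Its length is at most
$$3+2(h+1)+\sum_{j=1}^h(j+3)=\frac{(h+1)(h+10)}2\le\frac{(h+6)^2}{2}\le L.$$

**Every context is acyclic** Fix a context. Call a variable *clean* if it is not a descendant of $X$ or $Y$. Call a tree node *shielded* if all gates of some chain below it hold. In particular, leaves are shielded.

Read the gates of a wire from last to first, and stop when one fails. If one does fail, and all indicators read so far are clean, then the last interior vertex of the wire is clean.

We claim that $R_u$ is clean whenever $u$ is shielded, and use induction on the height. Leaf indicators have no parents. For a shielded internal node $u$, consider a wire into $B_u$ with gates $(R_{c'}=0,R_c=0,\gamma)$.

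Every node of $\gamma$ that is read is shielded by the gates read before it. So is $c$, if its gate is reached. If the gate on $R_{c'}$ is reached, then $R_c=0$, so the chain that shields $u$ passes through $c'$. In that case $c'$ is shielded and $R_{c'}=1$, so this gate fails.

Thus some gate fails, and only shielded nodes of smaller height are read. By induction all parents of $B_u$ are clean. Hence so are $B_u$ and $R_u$, which proves the claim.

On the wires between $X$ and $Y$, again only shielded nodes are read. Suppose $R_o=1$; the other case is symmetric. Every wire into $Y$ has a failing gate, so all proper ancestors of $Y$ are clean. A proper ancestor of $X$ is then clean, equal to $Y$, or interior to a wire into $X$. So neither $X$ nor $Y$ lies on a cycle, and the context is acyclic.

**All leaves must be masked** Let $\rho$ be an all-zero mask that omits the indicator of a leaf $v_0$. Let $v_0,\dots,v_h=o$ be the path to the root.

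Suppose no $R_{v_j}$ is masked. The two wires between $X$ and $Y$ that use the chain along this path are each present in a context extending $\rho$. Their first gates conflict, so Lemma B.1(i) applies.

Otherwise let $j\ge1$ be least with $R_{v_j}$ masked. Consider the wire into $B_{v_j}$ with $c=v_{j-1}$ and the chain below $c$ along this path. Its gates require the value $1$ only from unmasked indicators. So the wire is present in a context extending $\rho$, and Lemma B.1(ii) applies.

A separating $0$-test therefore has order at least $2^h>2^{\sqrt{2L}-7}$. ∎

**Remark B.5.** With one hidden confounder $H$, Lemma 4.1 fails for every bound on the order, even if $U$ is acyclic and $g=1$. Take $X\to C\leftarrow H\to Y$, and $K$ wires from $C$ to $Y$ with single gates $R_i=1$. The full zero mask separates $X$ and $Y$. If $R_i$ is unmasked, make it constantly $1$ and the other indicators constantly $0$. If $Z$ contains neither $C$ nor the vertex of wire $i$, copy $X$ to $Y$. Otherwise take fair bits $X,H$, put $Y=H$ and $C=X\oplus H$, and copy $C$ to that vertex. In both cases $\Delta\ne0$, so a separating $0$-test generically needs all $K$ indicators.

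## C Proof of Theorem 2

### C.1 Upper bounds

Algorithm A is correct on $\mathcal S(g,L)$ by Lemma 4.1 and adjacency faithfulness.

For Algorithm B, edges at indicators are present in every context, so step 1 deletes none of them wrongly. By Lemma 4.2 it deletes all absent ones, and the sets $N$ are correct. A mask compatible with $r|_N$ extends to a context in which $X$ and $Y$ have the same parents as in $r$. So step 2 deletes no edge of $G_r$, and by Lemma 4.2 it deletes all others.

### C.2 Two indistinguishable models

Let $M$ be a model from Theorem 1, with generic parameters and indicators $R_1,\dots,R_K$. By construction, its union graph has no cycle of length two, no two indicators are adjacent, and every variable is adjacent to at most $g$ indicators.

**The model $M_0$** Add system variables $D_1\to\dots\to D_K$, edges $R_i\to D_i$, and an edge from every old system variable to $D_1$. All new edges are always present. The value of a variable now has three layers.

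1. Old variables follow the equations of $M$. Each $D_i$ copies the first layers of its parents, so $D_K$ holds the whole first layer. Gates refer only to this layer.
2. $X$ and $Y$ draw independent fair bits $x$ and $y$. Every $D_i$ holds $x\oplus y$.
3. For each edge $u\to v$ of the enlarged union graph, $u$ draws a new fair bit and $v$ holds a symbol. By a new fair coin, the symbol is $*$ with probability $1/2$. Otherwise it equals the bit if the edge is present, and $0$ if not. We also give such a bit and symbol to $X\to Y$, treated as an edge that is never present.

No new cycles or ancestors of indicators arise. The third-layer coordinates of the indicators are independent of each other and of the first layer, so all contexts have positive probability. Hence $M_0$ lies in the same class as $M$.

**The model $M_1$** Order the variables as follows: $D_K,\dots,D_1$, the indicators, $X$, $Y$, then $C$ if it exists, then the rest with each wire in its own order. Orient all edges of $M_0$ along this order, and add $X\to Y$ in every context.

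Context-dependent edges and their gates keep their direction. The union graph is acyclic, and every variable has at most $g$ indicator parents. The layers are generated as follows.

1. $D_K$ draws the whole first layer from the distribution of $M$. Every other variable copies its part from a parent $D_i$.
2. $D_K$ draws a fair bit $d$, which is passed to all $D_i$. Then $X$ draws $x$, and $Y$ computes $y=x\oplus d$.
3. The third layer is as in $M_0$, except that $X\to Y$ is now present. On a reversed edge, the bit and symbol are independent of all other coordinates. We draw the symbol first, and then the bit from its conditional law.

So $M_1\in\mathcal S(g,L)$, and its skeleton differs from that of $M_0$ in every context. In both models each edge acts on its own third-layer coordinate, so the context-specific graphs of [1] coincide.

**Lemma C.1.**

*(i) Both models are adjacency-faithful.*

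*(ii) A test has different answers in $M_0$ and $M_1$ only if it separates $X$ and $Y$ in $M_0$.*

*(iii) Suppose $X\perp Y\mid Z,\rho$ in $M_0$, where $Z$ consists of system variables. Then $Z$ contains no $D_i$, and $X\perp Y\mid Z,\rho'$ in $M$, where $\rho'$ is the first layer of $\rho$.*

*Proof.* (i) Consider an edge present in context $s$, with bit $b$ and symbol $\sigma$, and an $s$-test for its endpoints. The bit and the coin of this edge are independent of the first layer and of all variables other than the endpoints.

Given $\rho$ and any value of $Z$, we thus have $P(b=0)=1/2$ and $P(b=0,\sigma=1)=0$. The edge is present with positive probability given $\rho$, so $P(\sigma=1)>0$ for some value of $Z$. Hence the test does not separate.

(ii) The two distributions differ only in the bit and symbol of $X\to Y$, and this pair is independent of all other coordinates. A conditional independence holds in a product of two independent systems exactly when it holds in each. In the system formed by this pair it holds trivially, unless the endpoints are $X$ and $Y$. In that remaining case, the test does not separate in $M_1$, by (i).

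(iii) Choose an event $E$ of positive probability that fixes the third layer of $Z\cup\operatorname{dom}\rho$, agrees with $\rho$, and sets all symbols held in $Z$ to $*$.

The only third-layer coordinates that depend on the other layers are the symbols of context-dependent edges. These are held by system variables, and whether they equal $*$ depends only on their coins. So $E$ is independent of the first two layers. Conditioning on $E$ shows that the independence holds for these two layers alone.

These layers are independent of each other, so it holds for each. It would fail in the second layer if $Z$ contained some $D_i$, since $x$ and $y$ are dependent given $x\oplus y$. In the first layer it is the stated independence in $M$. ∎

### C.3 Lower bounds

Take a target context whose first layer is $0$. Suppose an allowed test distinguishes $M_0$ from $M_1$. By Lemma C.1(ii), it separates $X$ and $Y$ in $M_0$. Move its conditioned indicators into the mask, at their target values. Lemma C.1(iii) then gives a separating test of the same order in $M$. It is a $0$-test if the original mask agreed with the target context.

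By Theorem 1, an oracle whose order falls short of the respective bound therefore answers identically on $M_0$ and $M_1$. Their skeletons differ, so no algorithm is correct on both. ∎
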